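# Competitive Diffusion Beyond Quadratic Payoffs: Whom to Seed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Fazeli, Ajorlou and Jadbabaie, in which two firms divide their budgets between product quality and seeding in a social network. Their closed-form equilibrium is derived for a quadratic isolation payoff $f$, regarded as an approximation of a general concave one. We ask how far it extends among analytic concave payoffs whose best responses remain unsaturated, contractive and increasing in quality. We show that a pure equilibrium exists for all networks and budgets if and only if $f$ is quadratic. For an explicit quartic perturbation of size $\gamma$, the worst-case error of the best pure profile on $n$ agents is $\Theta(|\gamma|n)$.

We then allow mixed strategies and assume that $f(x)+f(1-x)$ is not quadratic, which holds however small $\gamma\ne0$ is. With equal budgets, a weighted directed network of polynomial size reproduces exactly the optimal strategies of any symmetric zero-sum game whose bounded integer payoffs are given by a circuit. Hence, on some networks, every equilibrium randomizes over $2^{n^{\Omega(1)}}$ seed sets. If in addition $f$ is a rational polynomial and the discount factor is rational, then finding one seed set used in an exact equilibrium is EXP-hard. Under the same conditions, equilibria with inverse polynomial error cannot be sampled in polynomial time unless NP = RP.

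## I. Introduction

A firm whose customers influence one another can spend its money on a better product or on free offers to well placed consumers. Fazeli, Ajorlou and Jadbabaie [1] solved this tradeoff for two competing firms. In their model, consumers respond myopically to their neighbors, and the firms have a unique pure equilibrium. Each firm seeds agents in order of centrality down to a threshold and spends what remains on quality.

The solution rests on a quadratic isolation payoff, which is the benefit that a consumer draws from a product regardless of her neighbors. The authors justify this form by its tractability and as a second order approximation of general concave payoffs. One might therefore expect a smooth payoff close to a quadratic one to give a pure equilibrium as well, with seeds selected by some corrected centrality.

In this paper, we show that neither expectation is right. We keep the utilities, budgets and timing of [1] and change only the isolation payoff $f$. It ranges over analytic payoffs for which the dynamics stay unsaturated, contractive and increasing in quality (Assumption 1). In particular, the market cannot tip, and the effect of seeding dies out geometrically.

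We first prove that the quadratic payoffs are the only ones in this class that always admit a pure equilibrium (Theorem 1). The failure already occurs on cycles with equal budgets. For a quartic perturbation of size $\gamma$, the equilibrium of [1] has error $O(|\gamma|n)$, and in the worst case no pure profile improves on this order (Proposition 1).

Next we consider mixed strategies when $f(x)+f(1-x)$ is not quadratic (Assumption 2). On suitable weighted directed networks, the game with equal budgets simulates any symmetric zero-sum game with bounded integer payoffs given by a circuit (Theorem 2). For rational polynomial $f$ and a rational discount factor, it is therefore EXP-hard to find even one seed set used in an exact equilibrium (Theorem 3). This excludes every polynomial-time replacement for the centrality rule, without any unproved complexity assumption. We also prove NP-hardness at inverse polynomial accuracy (Proposition 2).

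The link between quadratic payoffs and centrality goes back to Ballester, Calvó-Armengol and Zenou [2]. Siami, Ajorlou and Jadbabaie [3] keep the quadratic approximation and study sparse approximate equilibria. Mei and Bullo [4] study seeding and quality under a different adoption process. Seeding games for competing cascades are analyzed by Goyal and Kearns [5] and, recently, by Karmakar [6]. The closest negative results that we know concern indivisible seeds and other dynamics. Etesami and Başar [7] show that deciding the existence of a pure equilibrium is NP-hard in a diffusion game. Johnson, George and D'Souza [8] show nonexistence of pure equilibria and NP-hardness of best responses in an opinion game. Our lower bound is unconditional and exponential in a power of $n$. It holds for two identical firms with divisible seeds, arbitrarily close to a model that is solvable in closed form.

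Several of our ingredients are known. The EXP-hardness of zero-sum games given by circuits is due to Feigenbaum, Koller and Shor [9]; see also [10]. We prove the variant we need using the encoding of Horn clauses by linear inequalities [11] and von Neumann's symmetrization [12]. Taking finite differences of a nonlinear response is familiar from neural networks [13], and carrying each signal together with its negation is familiar from monotone circuits [14]. Our main contribution is to make the firms' own incentives supply the inputs to such a computation. The nonlinearity forces seeding to be all or nothing, and the contest in quality forces both firms to seed the same number of agents. This equality makes negation possible, although every influence weight is nonnegative.

## II. The Spread Dynamics

There are $n$ agents and a row stochastic influence matrix $G=(g_{ij})$ with zero diagonal. Agent $i$ consumes $x_i=\frac12+y_i$ of product $a$ and $1-x_i$ of product $b$, where $y_i\in J=[-\frac12,\frac12]$. Given qualities $q_a,q_b>0$, her utility is

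$$q_a\Big(f(x_i)+x_i\sum_jg_{ij}x_j\Big)+q_b\Big(f(1-x_i)+(1-x_i)\sum_jg_{ij}(1-x_j)\Big).$$

In each period, every agent plays a best response to the consumptions of the previous period. The model of [1] is the case

$$f(x)=\alpha x-\beta x^2,\qquad \beta\le\alpha,\qquad 1+\alpha\le2\beta.\tag{1}$$

**Assumption 1.** The function $f$ is real analytic on a neighborhood of $[0,1]$, and for all $x\in[0,1]$,

$$f''(x)<-1,\qquad f'(1)\le-1,\qquad f'(x)+f'(1-x)>-1.$$

Every payoff in (1) satisfies this assumption, and we impose it throughout. Define

$$\theta=\frac{q_a-q_b}{q_a+q_b},\qquad \psi(y)=\frac{f'(\frac12-y)-f'(\frac12+y)}2,\qquad \chi(y)=\frac{1+f'(\frac12+y)+f'(\frac12-y)}2.$$

The function $\psi$ is odd, and $\chi$ is even and positive.

**Lemma 1.** *The dynamics are*

$$y_i(t+1)=\phi_\theta\Big(\sum_jg_{ij}y_j(t)\Big),$$

*where $\phi_\theta:J\to J$ is the inverse of $\psi-\theta\chi$. It is analytic in $(z,\theta)\in J\times[-1,1]$ and satisfies $\phi_{-\theta}(-z)=-\phi_\theta(z)$. There are constants $L<1$ and $u_0>0$ such that $0<\partial_z\phi\le L$ and $\partial_\theta\phi\ge u_0$.*

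*Proof.* Let $z=\sum_jg_{ij}y_j$. The derivative of the utility in $y_i$, divided by $q_a+q_b$, is $z-\psi(y_i)+\theta\chi(y_i)$. The derivative of $\psi-\theta\chi$ is a convex combination of two values of $-f''$, so it exceeds one. Assumption 1 gives $f'(0)>0$, and hence

$$\psi(\tfrac12)-\theta\chi(\tfrac12)=\tfrac{1-\theta}2f'(0)-\tfrac{1+\theta}2f'(1)-\tfrac\theta2\ge\tfrac12.$$

By parity, the value at $-\frac12$ is at most $-\frac12$. So the first order condition has a unique solution in $J$. The remaining claims follow from the implicit function theorem, the formula $\partial_\theta\phi=\chi/(\psi'-\theta\chi')$, and compactness. ∎

Fix a discount factor $\delta\in(0,1)$. Writing $\phi_\theta^t$ for the $t$-th iterate, put

$$F(\vec y(0),\theta)=\sum_{t\ge0}\delta^t\sum_iy_i(t),\qquad \Gamma(y,\theta)=\sum_{t\ge0}\delta^t\phi_\theta^t(y).$$

Both functions are odd in their arguments jointly. By induction on the order, the largest derivative $d_t$ of a given order of the states at time $t$ satisfies $d_{t+1}\le Ld_t+C$. These derivatives are thus bounded uniformly in $t$, and $F$ and $\Gamma$ are smooth. The chain rule gives

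$$0\le\frac{\partial F}{\partial y_j(0)}\le\sum_{t\ge0}\delta^t\,\vec1^{\,\top}G^te_j,\qquad \frac{\partial F}{\partial\theta}\ge\delta u_0n.\tag{2}$$

We also have

$$\Gamma(y,\theta)=y+\delta\,\Gamma(\phi_\theta(y),\theta).\tag{3}$$

Finally, define the positive constants

$$v=\partial_y\Gamma(0,0),\qquad\lambda=\partial_\theta\Gamma(0,0),\qquad\kappa=\frac\lambda{2v}=\frac{\delta\chi(0)}{2(1-\delta)\psi'(0)}.$$

## III. Budget Allocation in Pure Strategies

We normalize the unit costs of seeding and quality to one. This loses nothing, since only the ratio of the qualities matters. As in [1], quality has a small positive floor $\epsilon$, and we take $\epsilon<\min(1,\kappa)$.

An action of firm $a$ is a seeding vector $S_a\in[0,\frac12]^n$ with $q_a=K_a-\|S_a\|_1\ge\epsilon$, and likewise for firm $b$. The initial state is $S_a-S_b$. The discounted consumptions of the two products are $\frac n{2(1-\delta)}\pm P$, where

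$$P(S_a,S_b)=F(S_a-S_b,\theta).$$

We extend $P$ to mixed strategies by expectation. A profile is an *$\varepsilon$-equilibrium* if neither firm can gain more than $\varepsilon$ by deviating. Mixed equilibria exist because the action sets are compact and $P$ is continuous [15].

When $K_a=K_b=K$, the function $P$ is antisymmetric and the value is zero. The equilibria are then the pairs of *optimal* strategies, where $\pi$ is optimal if $P(S,\pi)\le0$ for every action $S$.

**Theorem 1.** *Under Assumption 1, a pure equilibrium exists for all networks and all budgets if and only if $f$ is quadratic. More precisely, if $f$ is not quadratic, then for all $n\ge2$ with at most one exception, the directed cycle on $n$ agents has no pure equilibrium at any common budget $K\in(\kappa n,\kappa n+\frac n2)$.*

*Proof.* The quadratic case is that of [1]. There $P$ is a linear function of $S_a-S_b$ plus a positive multiple of $\theta$. It is concave in $S_a$ and convex in $S_b$, so it has a saddle point.

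For the converse, suppose that the cycle has a pure optimal strategy $S$, with quality $q$, at a budget in the stated interval. On the cycle, $F(\vec y,\theta)=\sum_i\Gamma(y_i,\theta)$. At any action $S'$ with $\|S'\|_1=\|S\|_1$, writing $\vec y=S'-S$, we have

$$\frac{\partial P(S',S)}{\partial S'_i}=\partial_y\Gamma(y_i,0)-\frac1{2q}\sum_j\partial_\theta\Gamma(y_j,0).\tag{4}$$

At $S'=S$ this equals $v(1-\kappa n/q)$. If $q>\kappa n$, then $\|S\|_1<n/2$ and some coordinate can profitably be raised. If $q<\kappa n$, then $\|S\|_1>0$ and some coordinate can profitably be lowered. Thus $q=\kappa n$ and $0<\|S\|_1<n/2$.

Choose distinct $i,j$ with $S_i<\frac12$ and $S_j>0$. For small $t>0$, the action $S'=S+t(e_i-e_j)$ earns $\Gamma(t,0)+\Gamma(-t,0)=0$, so it is also a best response to $S$. Its $i$-th coordinate is interior, so (4) vanishes. Since $\partial_\theta\Gamma(\cdot,0)$ is even, we obtain

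$$\frac{\partial_y\Gamma(t,0)}v-1=\frac2n\left(\frac{\partial_\theta\Gamma(t,0)}\lambda-1\right)\quad\text{for all small }t>0.\tag{5}$$

If (5) holds for two values of $n$, both sides vanish. Then $\Gamma(t,0)=vt$ and $\partial_\theta\Gamma(t,0)=\lambda$ for small $t\ge0$. Equation (3) and its derivative in $\theta$ become

$$vt=t+\delta v\,\phi_0(t),\qquad\lambda=\delta\lambda+\delta v\,\frac{\chi(\phi_0(t))}{\psi'(\phi_0(t))}.$$

So $\psi$ is linear and $\chi$ is constant on an interval. Then $f'(\frac12+y)=\chi(y)-\psi(y)-\frac12$ is affine on that interval, and $f$ is quadratic by analyticity. ∎

### A. Effect of a Small Perturbation on Firms' Decisions

To measure the failure, fix $\alpha,\beta$ as in (1) and consider

$$f_\gamma(x)=\alpha x-\beta x^2+\gamma x^2(1-x)^2,\qquad|\gamma|\le\tfrac14.$$

For this payoff,

$$\psi(y)=2\beta y+\gamma(y-4y^3),\qquad\chi=\tfrac12+\alpha-\beta.$$

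Assumption 1 holds, because $\beta\ge1$ and the perturbation changes $f''$ by at most $\frac12$ while leaving $f'(1)$ and $\chi$ unchanged.

**Proposition 1.** *There are $c>0$ and $n_0$, depending only on $\alpha,\beta,\delta$, such that the following hold for $f_\gamma$.*

1. *For all networks and budgets, the equilibrium of [1] for $f_0$ is a $\frac{|\gamma|n}{1-\delta}$-equilibrium.*
2. *On the directed cycle with $n\ge n_0$ and common budget $K=(\kappa+\frac14)n$, every pure profile lets some firm gain at least $c|\gamma|n$.*

*Proof.* Since $|y-4y^3|\le\frac15$ on $J$, the perturbation changes $\phi_\theta$ by at most $|\gamma|/10$. The unperturbed map has slope at most $\frac12$, so each $y_i(t)$ changes by at most $|\gamma|/5$. Hence $P$ changes by at most $\frac{|\gamma|n}{5(1-\delta)}$, which proves the first part.

For the second part, by antisymmetry it suffices to find, for every $S$, an action $S'$ with $P(S',S)\ge c|\gamma|n$. Let $\bar s=\|S\|_1/n$. All constants below are uniform in $|\gamma|\le\frac14$.

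Suppose first that $\frac18\le\bar s\le\frac38$. On $(0,\frac12]$, the derivative $\phi_0''=24\gamma\phi_0/\psi'(\phi_0)^3$ has the sign of $\gamma$. So does the second derivative of each iterate $\phi_0^t$ with $t\ge1$. Therefore

$$\operatorname{sign}(\gamma)\,\partial_y^2\Gamma(y,0)\ge\delta|\phi_0''(y)|=\Omega(|\gamma|y),$$

and so $|\Gamma(\frac1{16},0)-2\Gamma(\frac1{32},0)|=\Omega(|\gamma|)$.

At least $n/8$ coordinates of $S$ are at least $\frac1{16}$, and at least $n/8$ are at most $\frac7{16}$. For either sign, we can thus add $\pm(\frac1{16},-\frac1{32},-\frac1{32})$ on $\lfloor n/24\rfloor$ disjoint triples of agents. This keeps $\theta=0$, and one of the two signs earns $\Omega(|\gamma|n)$.

If $\bar s<\frac18$, take $S'=S+\tau(\frac12\vec1-S)$ with $0<\tau\le\frac14$. Seeding rises by $dn$, where $d\in[\frac{3\tau}8,\frac\tau2]$, and $\theta\ge-d/(2\kappa+\frac18)$. If $\bar s>\frac38$, which requires $\kappa>\frac18$, take $S'=(1-\tau)S$. Seeding falls by $dn$ with $d$ in the same range, and $\theta\ge d/(2\kappa-\frac18)$.

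In both cases, monotonicity of $\Gamma$ in $\theta$, Taylor's theorem and $\lambda=2\kappa v$ give

$$\frac{P(S',S)}n\ge\frac{dv}{16\kappa+1}-O(\tau^2).$$

For a small constant $\tau$, this is at least a positive constant. ∎

**Example 1.** Take the parameters of Example 1 in [1]: $\alpha=\beta=1$, $\delta=\frac12$, $n=15$ and $K=2$. On a balanced graph, such as the cycle, each firm spends $\frac18$ on seeding.

Now let $0<|\gamma|<\frac18$ and $\rho=1/(2+\gamma)$. Then $\kappa=\rho/4$, so $K$ lies in the interval of Theorem 1. By (3),

$$\partial_y\Gamma(t,0)=v+v_2t^2+o(t^2)\ \text{ with }v_2\ne0,\qquad \partial_\theta\Gamma(t,0)=\delta\,\partial_\theta\Gamma(\phi_0(t),0)+\chi\,(\partial_y\Gamma(t,0)-1).$$

Comparing coefficients of $t^2$ in (5) would give $n=2/(\rho-\rho^3/2)<5$. So on the cycle, this example has no pure equilibrium for any such $\gamma$.

## IV. Budget Allocation in Mixed Strategies

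We now ask whether mixed equilibria retain a simple description. Throughout this section the budgets are equal and the following holds.

**Assumption 2.** The function $f(x)+f(1-x)$ is not quadratic.

Equivalently, $\psi$ is not linear. This is true of $f_\gamma$ for every $\gamma\ne0$. We can then write

$$\phi_0(z)=c_1z+c_kz^k+c_{k+2}z^{k+2}+\cdots,\qquad k\ge3\text{ odd},\quad c_k\ne0.$$

Let $\nu\in\{\pm1\}$ be the sign of $c_k$. Fix $\xi_0>0$ such that $\phi_0(2z)-2\phi_0(z)$ has sign $\nu$ on $(0,\xi_0]$. Constants and degrees of polynomials below depend only on $f$ and $\delta$. We write $[\,\cdot\,]$ for the indicator of a statement.

**Definition 1.** A *layered network* has four kinds of agents:

- $m$ *hubs*, which form layer $0$;
- $M$ *followers* of each hub, each putting weight $w$ on that hub;
- $N$ *gates* in layers $1,2,\dots$, each putting total weight at most $\xi$ on the preceding layer;
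- a directed cycle of *background* agents.

Every agent outside the cycle spreads all her remaining weight evenly over the cycle.

We identify a vector $a\in[0,1]^m$ with the action that seeds only hubs and gives hub $i$ the amount $a_i/2$ if $\nu=1$, or $(1-a_i)/2$ if $\nu=-1$. When the firms play $a$ and $b$, hub $i$ starts at $y_i=\nu(a_i-b_i)/2$. For an integer $1\le s<m$, let

$$X=\{a\in\{0,1\}^m:\|a\|_1=s\}.$$

For any action $S$, define $\hat S\in X$ by describing its hub seeds by a vector $a$ and keeping the $s$ largest coordinates as ones. This is a point of $X$ nearest to $a$ in the $\ell_1$ norm.

The first lemma shows that a firm confines itself to $X$ when its rival is well spread over $X$.

**Lemma 2.** *Given $m,s,N$, one can choose integers $n,M,1/w,1/\xi$, polynomially bounded in $m$ and $N$ and with $\xi\le\xi_0$, and a rational budget $K$, such that every layered network with these parameters has the following properties.*

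1. *For $a,b\in X$ we have $\theta=0$, the background stays at zero, and*
$$P(a,b)=\sum_{t\ge1}\delta^t\sum_{j\in\text{layer }t}y_j(t).$$
2. *Let $\pi$ be a distribution on $X$ with $\Pr_{b\sim\pi}(b_i=1)\le\frac1{8k}$ for all $i$. Then $P(S,\pi)<P(\hat S,\pi)$ for every action $S\notin X$.*

*Proof.* For large integer constants $C_1,C_2$, set

$$w=\frac1{C_1m},\qquad M=\frac{C_2}w,\qquad\mu=1+2\delta M\phi_0(w/2),\qquad\omega=|c_k|(w/2)^k.$$

The ratio $\phi_0(z)/z$ lies between positive constants. Hence $Mw=O(\mu)$, with a constant independent of $C_1$ and $C_2$, and we can fix $C_2$ so that $\mu>\frac{9\lambda}{\delta u_0(1-\delta)}$.

Take $n\ge2(m+mM+N)$, and let $q$ be a multiple of $w$ within $w$ of $\frac{n\lambda}{2\mu}$. A polynomially large $n$ ensures

$$q\ge\max\Big(\frac mw,\ \frac\mu{\delta M\omega}\Big).\tag{6}$$

Choose $K$ so that the actions in $X$ have quality $q$. Then $K\le2q$, $q\le n\lambda/\mu$, and every $a\in[0,1]^m$ is feasible. We fix $\xi$ in Step 3, with $N\xi\le1$. In all three steps the rival plays some $b\in X$.

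*Step 1: only hubs are worth seeding.* We claim that $\vec1^{\,\top}G^te_j\le2$ for every agent $j$ other than a hub. By rotational symmetry, the background agents have equal column sums in $G^t$. These total at most $n$, and there are at least $n/2$ such agents. Nobody listens to a follower. Only gates listen to a gate, and its column sum in $G$ is at most $N\xi\le1$. This proves the claim.

Also $\partial\theta/\partial q_a=2q/(q_a+q)^2\ge\frac2{9q}$. By (2),

$$\frac{\partial P(S,b)}{\partial S_j}\le\frac2{1-\delta}-\frac{2\delta u_0n}{9q}<0.$$

So removing seeds outside the hubs is a strict improvement. It remains to consider actions $a\in[0,1]^m$.

*Step 2: hubs, followers and background.* Put

$$D=\|a\|_1-s,\qquad d=\sum_iy_i=\frac{\nu D}2.$$

Then $\theta=-d/(2q-d)$, and $|\theta|\le|d|/q\le w$ by (6).

The background follows $\bar y_t=\phi_\theta^t(0)$. Every other agent also has state $\bar y_t$ at time $t$, except possibly at one time. That time is $0$ for a hub, $1$ for a follower, and $t$ for a gate in layer $t$. Write $\Delta_j=y_j(t)-\bar y_t$ for $j$ in layer $t$, and let $Q$ be the sum of $\delta^t\Delta_j$ over all gates. Then

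$$P(a,b)=n\Gamma(0,\theta)+\sum_{i=1}^m\Big(y_i+\delta M\big(\phi_\theta(wy_i)-\phi_\theta(0)\big)\Big)+Q(a,b).$$

With $h(x)=\nu\big(\phi_0(wx/2)-x\phi_0(w/2)\big)$, this becomes

$$P(a,b)=\delta M\sum_ih(a_i-b_i)+V+Q(a,b),\tag{7}$$

where

$$V=n\Gamma(0,\theta)+\mu d+\delta M\sum_i\big(\phi_\theta(wy_i)-\phi_\theta(0)-\phi_0(wy_i)\big).$$

Since $h(0)=h(\pm1)=0$, and $V=0$ when $D=0$, the first part of the lemma follows.

We now bound $h$. We have $h(x)=\nu\sum_{j\ge k}c_j(w/2)^j(x^j-x)$, and $x(1-x)\le x-x^j\le(j-1)x(1-x)$ on $[0,1]$. For large $C_1$ it follows that

$$\tfrac\omega2\,x(1-x)\le-h(x)\le k\omega\,x(1-x),\qquad x\in[0,1].$$

The function $h$ is odd. With $p_i=\Pr(b_i=1)\le\frac1{8k}$, we get

$$\mathbb E\,h(a_i-b_i)=(1-p_i)h(a_i)-p_ih(1-a_i)\le-\tfrac\omega4a_i(1-a_i)\le-\tfrac\omega8\min(a_i,1-a_i).\tag{8}$$

Next we bound $V$. Oddness gives $\Gamma(0,\theta)=\lambda\theta+O(|\theta|^3)$, and $n\lambda=2\mu q+O(\mu w)$ by the choice of $q$. Hence

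$$n\Gamma(0,\theta)+\mu d=-\frac{\mu d^2}{2q}\big(1+O(w)\big)+O\Big(\frac{\mu w|d|}q\Big).$$

Since $\phi$ is jointly odd, $\partial_z\partial_\theta\phi$ vanishes at the origin. Each summand in $V$ is the integral of this derivative over a rectangle with sides $w|y_i|$ and $|\theta|$, so it is $O(w^2|\theta|)$. Together these summands contribute $O(\mu mw|d|/q)$ to $V$. As $mw=1/C_1$, a large $C_1$ gives

$$V\le\frac\mu{32q}\big(|D|-2D^2\big).\tag{9}$$

Let $e=\sum_i\min(a_i,1-a_i)$. The number $D$ is within $e$ of an integer, so $|D|-D^2\le e$, and thus $|D|-2D^2\le2e-|D|$. Rounding $a$ and then correcting the number of ones shows that $\|a-\hat a\|_1\le2e+|D|$. Combining (6)–(9), we obtain

$$P(a,\pi)-Q(a,\pi)\le\frac\mu{32q}\big(-4e+2e-|D|\big)\le-\frac\mu{32q}\|a-\hat a\|_1.\tag{10}$$

*Step 3: the gates cannot offset this loss.* For a gate $j$ in layer $t$,

$$\Delta_j=\phi_\theta(\bar y_{t-1}+z_j)-\phi_\theta(\bar y_{t-1}),\qquad z_j=\sum_{i\in\text{layer }t-1}g_{ji}\Delta_i,\qquad|z_j|\le\xi.$$

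Let a prime denote the derivative in one coordinate of $a$. We have $|\theta'|\le1$. The second derivatives of $\phi$ are bounded, and $d\bar y_t/d\theta$ is bounded uniformly in $t$. Therefore

$$|\Delta_j'|\le\xi\max_{i\in\text{layer }t-1}|\Delta_i'|+C\xi$$

for a constant $C$. Choose $\xi\le\xi_0$ with $(C+1)N\xi\le\min(1,\frac\mu{64q})$. Since $|\Delta_i'|\le\frac12$ for hubs, induction gives $|\Delta_j'|\le(C+1)\xi$ for every gate. Hence

$$|Q(a,b)-Q(\hat a,b)|\le\frac\mu{64q}\|a-\hat a\|_1.$$

Together with (10) and $Q(\hat a,b)=P(\hat a,b)$, this proves the second part. ∎

The second lemma shows that on $X$ the gates can compute without error.

**Lemma 3.** *Let $H:\{0,\pm1\}^m\to\{-R,\dots,R\}$ be an odd function given by a Boolean circuit. There is an arrangement of $N$ gates, with $N$ independent of $\xi$ and polynomial in $m$, $R$ and the circuit size, for which the network of Lemma 2 satisfies*

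$$P(a,b)=\eta\,H(a-b)\qquad\text{for all }a,b\in X,$$

*with a single constant $\eta>0$.*

*Proof.* Write $x=a-b$, so that $\sum_ix_i=0$. A *signal* is a function of $x$ with values in $\{0,\pm1\}$. Define positive scales by

$$\zeta_0=\frac1{2m},\qquad z_t=\frac{\xi\zeta_t}2,\qquad\zeta_{t+1}=\frac{|\phi_0(2z_t)-2\phi_0(z_t)|}{12}.$$

Say that layer $t$ *carries* a signal $u$ if each of $\zeta_tu$ and $-\zeta_tu$ is a fixed linear combination of the states of that layer at time $t$, with nonnegative coefficients of sum at most one. The hubs carry each $x_i$, since

$$\frac{y_i}m=\nu\zeta_0x_i,\qquad\sum_{j\ne i}\frac{y_j}m=-\nu\zeta_0x_i.$$

For $u,u'\in\{0,\pm1\}$, let $u\star u'$ equal $u$ if $u=u'$, and $0$ otherwise. Since $\phi_0$ is odd, checking cases gives the exact identity

$$\phi_0\big(z(u+u')\big)+\phi_0(-zu)+\phi_0(-zu')=\big(\phi_0(2z)-2\phi_0(z)\big)\,(u\star u').\tag{11}$$

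Suppose that layer $t$ carries $u$ and $u'$. Place six gates in layer $t+1$ with inputs $\pm z_t(u+u')$, $\pm z_tu$ and $\pm z_tu'$. Each needs total weight at most $\xi$. Their states sum to zero, so they add nothing to $P$.

By (11), three of these states sum to $12\zeta_{t+1}(u\star u')$, and the other three sum to its negative. Using coefficients $\frac1{12}$, layer $t+1$ can therefore carry any signal that is a signed sum of at most four such products. In particular, it can carry a copy $u=u\star u$. It can also carry

$$u\star u+u'\star u'-u\star u'-(-u)\star u',$$

which equals $u$ if $u\ne0$ and $u'$ otherwise. Repeating this operation produces the signal $\sigma$, the first nonzero coordinate of $x$, with $\sigma=0$ if $x=0$.

Now run the circuit on the input $\sigma x$, representing each bit by $\sigma$ times that bit. The input bits $[\sigma x_i=\pm1]$ are represented by $\sigma\star(\pm x_i)$. An AND is $u\star u'$, and a NOT is $\sigma\star\sigma-u\star u$. With polynomially many gates, some layer $T-1$ thus carries the $2R$ signals

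$$\sigma\,[H(\sigma x)\ge j],\qquad-\sigma\,[H(\sigma x)\le-j],\qquad1\le j\le R.$$

Their sum is $\sigma H(\sigma x)=H(x)$. For each of these signals $u$, put one gate in layer $T$ with input $z_{T-1}u$. Its state is $\phi_0(z_{T-1})u$. The claim follows from Lemma 2 with $\eta=\delta^T\phi_0(z_{T-1})$. ∎

We can now state the main result.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Let $A$ be an antisymmetric matrix indexed by messages in $\{0,1\}^\ell$, with integer entries in $[-R,R]$ given by a Boolean circuit. There are a network of size polynomial in $\ell$, $R$ and the circuit size, a common budget, and a set of codeword actions in $\{0,\frac12\}^n$, each displaying a message, such that:*

1. *every optimal strategy of a firm is supported on codewords;*
2. *the message distributions of the firms' optimal strategies are exactly the optimal strategies of the zero-sum game $A$.*

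*The weights and the budget are rationals with $O(\log n)$ bits. If $f$ is a polynomial with rational coefficients and $\delta$ is rational, the construction takes polynomial time.*

*Proof.* Let $s=\ell+1$ and $r=8k+\ell$. Take $r$ blocks of $2\ell+1$ hubs each. A *codeword* with message $i$ is a vector that equals $(1,i,\vec1-i)$ on one block and vanishes elsewhere. Codewords lie in $X$, and two codewords have disjoint supports exactly when they use different blocks.

Let $x^+$ and $x^-$ be the positive and negative parts of $x\in\{0,\pm1\}^m$, and define

$$H(x)=\begin{cases}A(i,i')&\text{if }x^+,x^-\text{ are codewords with messages }i,i',\\ 1&\text{if only }x^+\text{ is a codeword},\\ -1&\text{if only }x^-\text{ is a codeword},\\ 0&\text{otherwise.}\end{cases}$$

This function is odd, so we may apply Lemmas 2 and 3 to it. If $a,b\in X$ have disjoint supports, the two parts of $a-b$ are $a$ and $b$. Otherwise both parts have fewer than $s$ ones, and $P(a,b)=0$.

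For a distribution $p$ on messages, let $\pi_p$ draw a message from $p$ and place it in an independent uniform block. Its marginals are at most $1/r\le\frac1{8k}$. A codeword $a$ with message $i$ earns

$$P(a,\pi_p)=\eta\,(1-1/r)\,(Ap)_i.\tag{12}$$

Any other $a\in X$ misses some block, because $s<r$. It therefore earns at most $-\eta/r$.

Let $p$ be optimal for $A$, so that $Ap\le0$. Against $\pi_p$, codewords earn at most zero and the other points of $X$ earn less than zero. By Lemma 2, every action outside $X$ also earns less than zero. Hence $\pi_p$ is optimal. Every optimal strategy $\pi$ earns at least zero against $\pi_p$, so it is supported on codewords.

Conversely, let $\bar\pi$ be the message distribution of an optimal $\pi$. For every distribution $p'$, equation (12) gives

$$0\le P(\pi,\pi_{p'})=\eta\,(1-1/r)\,\bar\pi^{\top}Ap'.$$

Thus $\bar\pi$ is optimal for $A$.

Finally, the weights between layers are multiples of $\xi/(24m)$, and the scales $\zeta_t$ never have to be computed. The only numerical task is to choose $q$. This needs $\lambda$, which is rational when $f$ and $\delta$ are, and $\phi_0(w/2)$ to inverse polynomial accuracy, which bisection provides. ∎

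**Corollary 1.** *Under Assumptions 1 and 2, there is $c>0$ such that, for infinitely many $n$, some network and common budget force every optimal strategy to give each action probability at most $2^{-n^c}$.*

*Proof.* Take messages $(i,j)\in\{0,1\}^l\times\{0,1\}^l$ and $A((i,j),(i',j'))=[i=j']-[i'=j]$. If $(i',j')$ is drawn from an optimal strategy, then $\Pr(j'=i)\le\Pr(i'=j)$ for all $i,j$. Averaging over $j$ gives $\Pr(j'=i)\le2^{-l}$. Now apply Theorem 2, in which $n$ is polynomial in $l$. ∎

### A. Effect of Network Structure on the Complexity of Firms' Decisions

In [1], a firm finds its seeds by sorting the centralities. The next theorem shows that no efficient procedure can take the place of this rule. In this subsection we fix a polynomial $f$ with rational coefficients that satisfies Assumptions 1 and 2, and a rational $\delta$. For example, $f$ may be $x(1-x)+\gamma x^2(1-x)^2$ for any rational $\gamma$ with $0<|\gamma|\le\frac14$.

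**Theorem 3.** *For such $f$ and $\delta$, given a network and a common budget, it is EXP-hard to find an action in the support of some exact equilibrium. This holds even on instances where all such actions lie in $\{0,\frac12\}^n$. Consequently, for some $c>0$, every deterministic algorithm for the problem takes time at least $2^{n^c}$ for infinitely many $n$.*

*Proof.* Fix a language in EXP and an input. Consider the exponentially large tableau of a deterministic one-tape machine that decides the language and leaves its answer in a fixed cell of the last row.

A *fact* asserts that a given cell has a given content at a given time. Let $W$ be the number of facts. A *rule* has one fact as its conclusion and some others as premises. We include a rule without premises for each true fact in the first row or on the border, and a rule with three premises for each local transition. The derivable facts are exactly the true ones.

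For $\tau\in\{0,1\}$, define a matrix $B_\tau$ as follows. Its columns are the $W$ facts and $W$ additional *copies*. Each copy is the conclusion of one further rule, whose only premise is the fact that the answer is $\tau$. A copy counts as true when that fact is true. Each rule gives a row with $+1$ at its conclusion, $-1$ at its premises and $0$ elsewhere. One more row, the *goal*, has $+1$ at every original fact and $-1$ at every copy.

Suppose the answer is $\tau$. The rows in a derivation tree of a copy, counted with multiplicity, sum to the unit vector of that copy. Adding twice these sums to the goal gives the all-ones vector. So the maximizing row player can guarantee a positive payoff in $B_\tau$.

Suppose the answer is not $\tau$, and let the column player choose a false column uniformly. A rule with a false conclusion has a false premise, so every rule earns at most zero. All $W$ copies are false, so the goal also earns at most zero.

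Now take messages $(\tau,i,j)$, where $i$ is a row of $B_\tau$ and $j$ is a column of $B_{1-\tau}$. Bit strings that encode no row or column are read as a fixed one. Define

$$A\big((\tau,i,j),(\tau',i',j')\big)=\begin{cases}B_\tau(i,j')-B_{\tau'}(i',j)&\text{if }\tau\ne\tau',\\ 0&\text{if }\tau=\tau'.\end{cases}$$

This matrix is antisymmetric and has entries in $[-2,2]$. A circuit for it can be built in polynomial time.

Consider the strategy that announces the correct answer and uses the row and column strategies found above. It earns zero against correct announcements and a positive amount against wrong ones. Hence every optimal strategy of $A$ announces the correct answer with probability one. By Theorem 2, every action in the support of any equilibrium of the firms displays that answer.

The reduction takes polynomial time, so the time bound follows from the deterministic time hierarchy theorem. ∎

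The constant $\eta$ in this reduction can be doubly exponentially small, so Theorem 3 concerns exact equilibria. A single layer of gates gives a weaker lower bound at a much coarser accuracy.

**Proposition 2.** *For such $f$ and $\delta$, there is $c>0$ with the following property. Unless NP = RP, no randomized polynomial-time algorithm, given a network and a common budget, samples an action from a strategy that belongs to an $n^{-c}$-equilibrium.*

*Proof.* We use such an algorithm to find a clique of size $s$ in any graph that has one. Let the hubs be the vertices of $r=\max(8k,2s^3)$ disjoint copies of the graph, and view the points of $X$ as sets of $s$ vertices. Use the notation of Lemma 3.

For each edge $ij$, put three gates in layer $1$, with inputs $\nu z_0(x_i+x_j)$, $-\nu z_0x_i$ and $-\nu z_0x_j$. Let $E(a)$ count the edges inside $a$. Lemma 2 and (11) give

$$P(a,b)=\eta\,\big(E(a\setminus b)-E(b\setminus a)\big)\qquad(a,b\in X),$$

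where $\eta=12\delta\zeta_1=\Theta(z_0^k)$. Thus $\eta\ge8n^{-c}$ for a constant $c$.

Let $\pi_0$ play a fixed $s$-clique in a uniformly random copy. Any $a\in X$ misses that copy with probability at least $1-s/r$. Hence

$$\frac{P(a,\pi_0)}\eta\le E(a)-\binom s2\Big(1-\frac sr\Big)\le\frac14-[a\text{ is not a clique}].$$

Since the value is zero, a strategy $\pi$ in an $\frac\eta8$-equilibrium earns at least $-\eta/4$ against every strategy. By Lemma 2,

$$-\frac\eta4\le P(\pi,\pi_0)\le\mathbb E_{S\sim\pi}P(\hat S,\pi_0)\le\eta\Big(\frac14-\Pr(\hat S\text{ is not a clique})\Big).$$

So $\hat S$ is a clique with probability at least $\frac12$. It can be computed from $S$ and checked in polynomial time. ∎

**Remark 1.** In the networks of Theorem 2, both firms choose the same known quality $q$ in every equilibrium. The hard decision is whom to seed, and the split of the budget is easy. Assumption 2 also leaves out some payoffs that are not quadratic, such as cubic ones. Theorem 1 applies to them, but we do not determine the complexity of their equilibria.

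## V. Conclusion

We examined how far the solution of the quality-or-seeding game extends beyond quadratic isolation payoffs. Within the class of Assumption 1, only quadratic payoffs guarantee a pure equilibrium. Under the quartic perturbation we studied, the solution of [1] remains an approximate equilibrium, and its error has the best order that pure strategies allow in the worst case.

Under Assumption 2, exact equilibria can be as complicated as those of symmetric zero-sum games given by circuits, however small the perturbation. For rational polynomial payoffs and rational discount factors, finding a single equilibrium seed set is then EXP-hard. These constructions use weighted directed networks. It remains open whether the same lower bounds hold on undirected networks, or for the non-quadratic payoffs that Assumption 2 excludes.

## References

[1] A. Fazeli, A. Ajorlou and A. Jadbabaie, "Competitive diffusion in social networks: Quality or seeding?" *IEEE Trans. Control of Network Systems*, 4(3):665–675, 2017. arXiv:1503.01220.

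[2] C. Ballester, A. Calvó-Armengol and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, 74(5):1403–1417, 2006.

[3] M. Siami, A. Ajorlou and A. Jadbabaie, "Competitive contagion with sparse seeding," arXiv:1912.08243.

[4] W. Mei and F. Bullo, "Competitive propagation: Models, asymptotic behavior and multi-stage games," arXiv:1609.09547.

[5] S. Goyal and M. Kearns, "Competitive contagion in networks," *Proc. STOC*, 759–774, 2012.

[6] A. Karmakar, "Competing for communities: Strategic seeding of rival contagions on block-structured random networks," arXiv:2612.49570.

[7] S. R. Etesami and T. Başar, "Complexity of equilibrium in diffusion games on social networks," arXiv:1403.3881.

[8] S. D. Johnson, J. George and R. M. D'Souza, "Strategic seeding of rival opinions," arXiv:1609.06823.

[9] J. Feigenbaum, D. Koller and P. Shor, "A game-theoretic classification of interactive complexity classes," *Proc. Structure in Complexity Theory*, 1995.

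[10] L. Fortnow, R. Impagliazzo, V. Kabanets and C. Umans, "On the complexity of succinct zero-sum games," *Computational Complexity*, 17:353–376, 2008.

[11] D. Dobkin, R. J. Lipton and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters*, 8(2):96–97, 1979.

[12] G. W. Brown and J. von Neumann, "Solutions of games by differential equations," in *Contributions to the Theory of Games I*, Princeton University Press, 1950.

[13] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 6(6):861–867, 1993.

[14] L. M. Goldschlager, "The monotone and planar circuit value problems are log space complete for P," *SIGACT News*, 9(2):25–29, 1977.

[15] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, 3(1):170–174, 1952.
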